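\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Limits of Reverse Pinsker Inequalities for the Relative Entropy and R\'enyi Divergence under Moment Constraints on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the reverse Pinsker inequality of Sason and Verd\'u can be improved when the distributions $P$ and $Q$ share $m$ optimally chosen moments. For every strictly positive $Q$ on $n$ letters and every fixed R\'enyi order in $(0,2]$, the best constant is found up to constant factors in its value and in $m$. For equiprobable $Q$ and $m\le n/2$, the best bound on the relative entropy is found at every total variation distance, up to absolute constant factors. A different law holds for each finite order $\alpha>2$: for equiprobable $Q$ and $m\le n/40$, the best constant is $\min\{(n/m)^{\alpha-1},\,n^{2-2/\alpha}/m\}$ up to a logarithmic factor.
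\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be probability distributions on $\cA=\{1,\dots,n\}$. We assume that $Q$ is strictly positive, and label the letters so that its masses $q_k=Q(k)$ satisfy $Q_{\min}=q_1\le\dots\le q_n$. The total variation distance and the R\'enyi divergence, in nats, are
\begin{align}
|P-Q|&=\sum_{a\in\cA}|P(a)-Q(a)|,\\
D_\alpha(P\|Q)&=\frac1{\alpha-1}\log\sum_{a\in\cA}P^\alpha(a)\,Q^{1-\alpha}(a).
\end{align}
The orders $1$ and $\infty$ are defined by continuity, $D_1=D$ is the relative entropy, and $D_\alpha$ is non-decreasing in $\alpha$ \cite{EH}. Pinsker's inequality reads $D(P\|Q)\ge\frac12|P-Q|^2$.

In the opposite direction, Sason and Verd\'u \cite{SV} strengthened a bound of Csisz\'ar and Talata \cite{CT} to
\begin{align}\label{eq:SV}
D(P\|Q)\le D_2(P\|Q)\le\log\left(1+\frac{|P-Q|^2}{2Q_{\min}}\right).
\end{align}
The largest relative entropy for given $|P-Q|$ and $Q_{\min}$ is known from the work of Audenaert and Eisert \cite{AE} and Prelov \cite{Prelov}; the latter also treats a fixed $Q$. Optimal bounds in terms of the extreme values of $P/Q$ are due to Binette \cite{Binette}. In particular, the factor $1/Q_{\min}$ in \eqref{eq:SV} cannot be avoided unless more is known about $P$.

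The distributions which force this factor differ from $Q$ on very few letters, and a few linear constraints might be expected to exclude them. Given real functions $g_1\equiv1,g_2,\dots,g_m$ on $\cA$, we call
\begin{align}\label{eq:family}
\cL=\bigl\{P\colon \E_P[g_j]=\E_Q[g_j],\ j=1,\dots,m\bigr\}
\end{align}
an \emph{$m$-moment family through $Q$}. The total mass is counted as a moment, so $m=1$ is the setting of \cite{SV}. The best reverse Pinsker constant attainable with $m$ moments is
\begin{align}
K_\alpha(Q,m)=\inf_{\cL}\ \sup_{P\in\cL,\,P\ne Q}\frac{D_\alpha(P\|Q)}{|P-Q|^2},
\end{align}
where an empty supremum is zero.

The closest earlier work concerns two extreme regimes. Near the equiprobable distribution $U$, the problem is to compare the $\ell_2$ and $\ell_1$ norms on a subspace of codimension $m$. This is the Gelfand width problem solved by Kashin \cite{Kashin} and by Garnaev and Gluskin \cite{GG} (see also \cite{FPRU}). Their theorem already gives the order of magnitude of $K_\alpha(U,m)$ for $\alpha\le2$. With no restriction on the distance, Rauh \cite{Rauh} showed that if $m$ divides $n$, then the largest divergence from an exponential family of dimension $m-1$ is at least $\log(n/m)$, and that partitions of $\cA$ attain this value. Between these regimes, and for orders above 2, one has to construct distributions whose ratio to $Q$ is large on a few letters while all the other masses stay non-negative. Two such constructions, Lemmas~\ref{lem:pack} and~\ref{lem:tall}, are our main tools.

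The bounds for $Q=U$ involve
\begin{align}\label{eq:kappa}
b=\frac nm,\qquad \kappa=n\min\left\{1,\frac{\log(eb)}m\right\},
\end{align}
which satisfy $b\le\kappa\le b\log(eb)$. We write $c,C$ for positive absolute constants, and $c_\alpha,C_\alpha$ for positive constants which depend only on $\alpha$. Their values may change from line to line.

Section~\ref{sec:main} identifies the quantity which replaces $1/Q_{\min}$ in \eqref{eq:SV}. Section~\ref{sec:app} shows that, for $Q=U$ and $m\le n/2$, the best bound on the relative entropy at distance $\delta$ is of order $\delta\log(1+\kappa\delta)$. Section~\ref{sec:renyi} treats R\'enyi divergences of order above 2, up to logarithmic factors.

\section{A Reverse Pinsker Inequality with Moments, and Its Converse}
\label{sec:main}

\subsection{Main Result and Proof}

For $1\le m\le n$, let
\begin{align}\label{eq:Lambda}
\Lambda_m(Q)=\max_{m\le k\le n}\ \frac1{q_k}\min\left\{1,\frac{\log(ek/m)}m\right\}.
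\end{align}
Then $\Lambda_1(Q)=1/Q_{\min}$ and $1\le m\,q_m\,\Lambda_m(Q)\le\log(en/m)$. Roughly speaking, the next result says that $m$ moments replace $Q_{\min}$ by $m$ times the $m$-th smallest mass.

\begin{theorem}\label{thm:main}
Let $Q$ be strictly positive on $\cA$, and let $1\le m<n$.
\begin{enumerate}
\item[a)] There are functions $g_2,\dots,g_{10m+1}$ such that every distribution $P$ on $\cA$ satisfies
\begin{align}\label{eq:direct}
D_2(P\|Q)\le\log\Bigl(1+5\Lambda_m(Q)\,|P-Q|^2+\sum_j\bigl(\E_P[g_j]-\E_Q[g_j]\bigr)^2\Bigr).
\end{align}
In particular, $K_\alpha(Q,11m)\le5\Lambda_m(Q)$ for $\alpha\in(0,2]$.
\item[b)] For every $\alpha\in(0,\infty)$,
\begin{align}\label{eq:converse}
K_\alpha(Q,m)\ge c\,\alpha\,\Lambda_{m+1}(Q).
\end{align}
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first is a weighted form of the upper bound in \cite{Kashin,GG}, obtained by Gordon's method \cite{Gordon}. Related estimates for operators on $\ell_1$ appear in \cite{CP}.

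\begin{lemma}\label{lem:gordon}
Let $w_1,\dots,w_n>0$, $1\le m\le n$, $\ell_k=\log(ek/m)$, and $\omega=\max_{k\ge m}w_k\min\{1,\ell_k/m\}$. There is a $10m\times n$ matrix $G$ such that
\begin{align}
\sum_kw_kx_k^2\le5\omega\|x\|_1^2+\|Gx\|_2^2,\qquad x\in\R^n.
\end{align}
\end{lemma}

\begin{proof}
Let $d\ge m$ be the largest $k\le n$ with $\ell_k\le m$. For $k>d$ we have $w_k\le\omega$, so these indices contribute at most $\omega\|x\|_1^2$. For $k\le d$, put $y_k=\sqrt{w_k}\,x_k$. Let $t_k=0$ for $k<m$, and $t_k=2\sqrt{\ell_k}$ for $m\le k\le d$. Then
\begin{align}\label{eq:ty}
\sum_{k\le d}t_k|y_k|\le2\sqrt{m\omega}\,\|x\|_1.
\end{align}
Let $T$ be the set of unit vectors $z\in\R^d$ with $\sum_kt_k|z_k|\le\sqrt m$. If $y$ is not a positive multiple of an element of $T$, then \eqref{eq:ty} gives $\|y\|_2^2\le4\omega\|x\|_1^2$. It remains to handle multiples of elements of $T$, and we may assume that $T$ is non-empty.

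Let the $10m\times d$ matrix $\Gamma$ and the vectors $\gamma\in\R^d$, $\gamma'\in\R^{10m}$ have independent standard normal entries. Gordon's inequality \cite[Corollary~1.2]{Gordon} for closed subsets of the sphere states that
\begin{align}
\E\min_{z\in T}\|\Gamma z\|_2\ge\E\|\gamma'\|_2-\E\max_{z\in T}\langle\gamma,z\rangle.
\end{align}
Here $\E\|\gamma'\|_2\ge\sqrt{10m-1}\ge3\sqrt m$. Moreover, $\gamma_kz_k\le t_k|z_k|+(|\gamma_k|-t_k)_+|z_k|$ and $\E(|\gamma_k|-t_k)_+^2\le e^{-t_k^2/2}$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{align}
\E\max_{z\in T}\langle\gamma,z\rangle\le\sqrt m+\Bigl(m-1+\sum_{k\ge m}\frac{m^2}{e^2k^2}\Bigr)^{1/2}\le2.1\sqrt m.
\end{align}
Hence some realization of $\Gamma$ satisfies $\|\Gamma z\|_2\ge0.9\sqrt m$ on $T$. With $Gx=\Gamma y/(0.9\sqrt m)$, we get $\|y\|_2\le\|Gx\|_2$ in the remaining case.
\end{proof}

To a family \eqref{eq:family} we attach the subspace
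\begin{align}\label{eq:V}
V=\Bigl\{x\in\R^n\colon\sum_ag_j(a)\,x_a=0,\ j=1,\dots,m\Bigr\},
\end{align}
whose codimension is at most $m$. The next lemma finds vectors in $V$ with large positive entries and no large negative ones. Its first step is a volume argument in a quotient space, as in \cite{FPRU}. Its second step is the passage to a spread subfamily, familiar from work on sunflowers \cite{ALWZ}.

\begin{lemma}\label{lem:pack}
Let $V\subseteq\R^n$ be a subspace of codimension at most $m$, and let $b,\kappa$ be as in \eqref{eq:kappa}. Suppose that $h\ge4$ and $b\ge(1+4h)^4$. Then there are an integer $s$ with
\begin{align}\label{eq:s}
\frac n\kappa\le s\le\frac{9n}\kappa\log(1+4h)
\end{align}
and a vector $x\in V$ such that $x\ge-1$ entrywise, $\|x\|_1\le2hs$, and at least $s/2$ entries of $x$ are at least $h/4$.
\end{lemma}

\begin{proof}
Take $s=\lceil4m\log(1+4h)/\log b\rceil$. Then \eqref{eq:s} holds because $n/\kappa=\max\{1,m/\log(eb)\}$ and $\log(eb)\le2\log b$. Also $s\le m$, so $B=\lfloor n/s\rfloor\ge b/2\ge h\sqrt b$, and therefore
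\begin{align}\label{eq:B}
(B/h)^{s/2}\ge b^{s/4}\ge(1+4h)^m.
\end{align}
Fix $s$ disjoint groups of $B$ letters. A transversal is a set $\sigma$ consisting of one letter from each group. Its indicator $1_\sigma$ is a unit vector for the norm $\|u\|_*=\max\{\|u\|_\infty,\|u\|_1/s\}$.

Equip $\R^n/V$ with the quotient norm. Its dimension is at most $m$, so its unit ball is covered by at most $(1+4h)^m$ balls of radius $1/(2h)$. Thus there is a family $\cF$ of at least $B^s(1+4h)^{-m}$ transversals whose indicators are within $1/h$ of one another in $\R^n/V$.

For a set $\tau$ of letters, let $\cF_\tau=\{\sigma\in\cF\colon\tau\subseteq\sigma\}$. Choose $\tau$ to maximize $h^{|\tau|}|\cF_\tau|$. Comparison with the empty set gives
\begin{align}
B^s(1+4h)^{-m}\le|\cF|\le h^{|\tau|}|\cF_\tau|\le h^{|\tau|}B^{s-|\tau|},
\end{align}
so $|\tau|\le s/2$ by \eqref{eq:B}. Let $p$ be the average of $1_\sigma$ over $\cF_\tau$. Then $p=1$ on $\tau$, and comparison with $\tau\cup\{a\}$ gives $p_a\le1/h$ for $a\notin\tau$.

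Fix $\sigma\in\cF_\tau$. By convexity, $1_\sigma-p$ has quotient norm at most $1/h$. Hence there is $u$ with $\|u\|_*\le1/h$ such that
\begin{align}
x=\tfrac h2\,(1_\sigma-p-u)\in V.
\end{align}
All entries of $x$ are at least $-1$, and those in $\sigma\setminus\tau$ are at least $h/2-1\ge h/4$. Finally, $\|x\|_1\le hs+s/2\le2hs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $D_2=\log(1+\chi^2)$, where $\chi^2(P\|Q)=\sum_k(P(k)-q_k)^2/q_k$. Part a) is Lemma~\ref{lem:gordon} with $w_k=1/q_k$ and $x=P-Q$, the functions $g_j$ being the rows of $G$.

For b), fix an $m$-moment family with subspace $V$. If $x\in V$ is non-zero, then $Q+tx$ belongs to the family for small $t$, and Taylor expansion gives
\begin{align}\label{eq:local}
\lim_{t\to0}\frac{D_\alpha(Q+tx\|Q)}{\|tx\|_1^2}=\frac\alpha2R(x),\qquad R(x)=\frac1{\|x\|_1^2}\sum_a\frac{x_a^2}{q_a}.
\end{align}
Let $m<k\le n$. It suffices to find $x\in V$ with
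\begin{align}\label{eq:Rk}
R(x)\ge\frac c{q_k}\min\left\{1,\frac{\log(ek/m)}m\right\},
\end{align}
since the right side does not increase when $m$ is replaced by $m+1$.

Suppose first that $k\ge17^4m$. The vectors of $V$ supported on $\{1,\dots,k\}$ form a subspace of $\R^k$ of codimension at most $m$. Lemma~\ref{lem:pack}, with $k$ in place of $n$ and $h=4$, gives $R(x)\ge1/(128\,s\,q_k)$. Now \eqref{eq:Rk} follows from \eqref{eq:s}.

If $k<17^4m$, take any non-zero $x\in V$ supported on $\{1,\dots,m+1\}$. By the Cauchy--Schwarz inequality, $R(x)\ge1/((m+1)q_{m+1})\ge1/(2mq_k)$. This gives \eqref{eq:Rk} because $\log(ek/m)<13$.
\end{proof}

\begin{remark}
For $Q=U$ and $m=o(\log n)$, even the coefficient $1/(2Q_{\min})$ in the bound \eqref{eq:SV} on $D_2$ is asymptotically optimal. Indeed, for $m\le\log_2n$,
\begin{align}
\frac n2\bigl(1-2n^{-1/m}\bigr)^2\le K_2(U,m)\le\frac n2.
\end{align}
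To see the lower bound, let $\varepsilon=1/(n^{1/m}-1)\le1$. By comparing volumes, two of the $n$ unit vectors, say $e_a$ and $e_{a'}$, are within $2\varepsilon$ in the quotient of $\ell_1^n$ by $V$. So $x=e_a-e_{a'}-u\in V$ for some $u$ with $\|u\|_1\le2\varepsilon$. If $\varepsilon<1$, then $R(x)\ge\frac n2\bigl(\frac{1-\varepsilon}{1+\varepsilon}\bigr)^2$, which is the claim. If $\varepsilon=1$, there is nothing to prove.
\end{remark}

\section{Applications of Theorem~\ref{thm:main}}
\label{sec:app}

\subsection{Bounds Based on Moments, and Maximum Entropy}

Suppose that an upper bound on $D(P\|Q)$ is computed from $Q$, $|P-Q|$ and $m-1$ expectations under $P$. Each function may be chosen after the previous expectations are revealed. Run this procedure on $P=Q$, and let $\cL$ be the family defined by the functions it selects. Every $P\in\cL$ produces the same expectations, so on $\cL$ the bound depends only on $|P-Q|$. All the converse results of this paper therefore apply to such bounds.

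As another instance, let $Q=\exp(\sum_j\theta_jg_j)$ be the maximum-entropy member of \eqref{eq:family}. Then $H(Q)-H(P)=D(P\|Q)$ for $P\in\cL$. By \eqref{eq:converse}, an inequality $H(Q)-H(P)\le K|P-Q|^2$ on $\cL$ requires $K\ge c\,\Lambda_{m+1}(Q)$, whichever $m<n$ functions define the model.

\subsection{Entropy Deficit at a Given Distance from Equiprobable}

We now ask for the whole bound, and not just its quadratic coefficient. Let
\begin{align}
F_\alpha(n,m,\delta)=\inf_{\cL}\ \max\bigl\{D_\alpha(P\|U)\colon P\in\cL,\ |P-U|\le\delta\bigr\},
\end{align}
where $\cL$ ranges over the $m$-moment families through $U$. For $\alpha=1$, the divergence is the entropy deficit $\log n-H(P)$. With no constraints, its maximum is of order $\delta\log(1+n\delta)$. The effect of the best $m$ moments is to replace $n$ by $\kappa$.

\begin{theorem}\label{thm:curve}
If $1\le m\le n/2$ and $0<\delta\le2$, then
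\begin{align}
c\,\delta\log(1+\kappa\delta)\le F_1(n,m,\delta)\le C\,\delta\log(1+\kappa\delta).
\end{align}
A single family $\cL^\star$ attains the upper bound for all $\delta$.
\end{theorem}

\begin{proof}
We repeatedly use $\log(1+\theta y)\ge\theta\log(1+y)$ for $\theta\in[0,1]$ and $y\ge0$. Write $f=nP-1$ and $\varphi(y)=(1+y)\log(1+y)-y$, so that $D(P\|U)=\E_U[\varphi(f)]$. The function $\varphi$ is convex and non-negative, and
\begin{align}
\varphi(y)&\le|y|\log(1+|y|)/\log2,&&y\ge-1,\label{eq:phiup}\\
\varphi(y)&\ge\tfrac12\,y\log(1+y),&&y\ge0.\label{eq:philo}
\end{align}
For \eqref{eq:phiup}, note that $\varphi(y)\le y\log(1+y)$ if $y\ge0$, and $\varphi(y)\le y^2$ if $y\le0$. Inequality \eqref{eq:philo} is equivalent to $\log(1+y)\ge2y/(2+y)$.

\emph{Upper bound.} If $m\ge11$, let $m'=\lfloor m/11\rfloor\ge m/22$. Define $\cL^\star$ by the $10m'$ functions which Theorem~\ref{thm:main}a) provides for $m'$, together with the indicators of a partition of $\cA$ into $m'$ cells of size at most $\lceil n/m'\rceil$. The span of these functions contains the constants and has dimension at most $m$. Since $\Lambda_{m'}(U)\le C\kappa$, every $P\in\cL^\star$ satisfies
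\begin{align}\label{eq:star}
\chi^2(P\|U)\le C\kappa\,|P-U|^2,\qquad\max_af(a)\le23b.
\end{align}
If $m<11$, then $n\le11b\le11\kappa$, and \eqref{eq:star} holds with $\cL^\star$ equal to the whole simplex.

Let $v=|P-U|>0$. By \eqref{eq:phiup} and Jensen's inequality for the distribution $|f|/(nv)$,
\begin{align}
D(P\|U)\le\frac v{\log2}\log\left(1+\frac{\chi^2(P\|U)}v\right)\le C\,v\log(1+\kappa v),
\end{align}
and the right side increases with $v$.

\emph{Lower bound.} Fix $\cL$. It is a polytope defined by $m$ equations in the non-negative orthant, so a vertex $P'$ is supported in some set $S$ of $m$ letters. The distribution $P=(1-\frac\delta2)U+\frac\delta2P'$ lies in $\cL$ and satisfies $|P-U|\le\delta$. The average of $f$ over $S$ is $\delta(b-1)/2\ge\delta b/4$. By convexity and \eqref{eq:philo},
\begin{align}\label{eq:vertex}
D(P\|U)\ge\frac1b\,\varphi\Bigl(\frac{\delta b}4\Bigr)\ge\frac\delta{32}\log(1+b\delta).
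\end{align}
Put $L=\log(eb)$, and let $b_0$ be an absolute constant such that $L\ge2$ and $b\ge(1+4L^2)^4$ whenever $b\ge b_0$. If $b<b_0$, then $\kappa\le Cb$. If $b\delta\ge L$, then $1+\kappa\delta\le(1+b\delta)^2$. In both cases \eqref{eq:vertex} suffices.

In the remaining case, $h=\max\{4,\kappa\delta\}\le L^2$, so Lemma~\ref{lem:pack} applies to the subspace of $\cL$. With its $x$ and $s$, let $t=\delta n/(2hs)$. By \eqref{eq:s}, $t\le\frac12$. Thus $P=(1+tx)/n$ belongs to $\cL$, and $|P-U|\le\delta$. By \eqref{eq:philo} and \eqref{eq:s},
\begin{align}
D(P\|U)\ge\frac s{2n}\,\varphi\Bigl(\frac{\delta n}{8s}\Bigr)\ge\frac\delta{32}\log\left(1+\frac{\kappa\delta}{72\log(1+4h)}\right).
\end{align}
If $h=4$, this is the claim. Otherwise $h=\kappa\delta$. Since $\log(1+4h)\le2\sqrt h$, the last logarithm is then at least $\log(1+\sqrt h/144)\ge\frac1{288}\log(1+\kappa\delta)$.
\end{proof}

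\section{Extension to R\'enyi Divergences of Order Above 2}
\label{sec:renyi}

The bound of \cite[Theorem~3]{SV} is quadratic at small distances for $\alpha\le2$, and only linear for $\alpha>2$. We show that the best quadratic bound also changes its form at order 2.

\subsection{Equiprobable Reference}

For $r>0$, define
\begin{align}
\eta(r,\delta)=\min\bigl\{b,\delta\sqrt{nr}\bigr\},\qquad
\Psi_\alpha(r,\delta)=r\delta^2\bigl(1+\eta(r,\delta)\bigr)^{\alpha-2}.
\end{align}

\begin{theorem}\label{thm:renyi}
Let $1\le m\le n/40$ and $0<\delta\le2$. For $\alpha\in[2,\infty)$,
\begin{align}\label{eq:renyi}
\frac{\log\bigl(1+c_\alpha\Psi_\alpha(b,\delta)\bigr)}{\alpha-1}\le F_\alpha(n,m,\delta)\le\frac{\log\bigl(1+C_\alpha\Psi_\alpha(\kappa,\delta)\bigr)}{\alpha-1}.
\end{align}
Moreover,
\begin{align}\label{eq:infty}
\log\bigl(1+\tfrac1{40}\eta(b,\delta)\bigr)\le F_\infty(n,m,\delta)\le\log\bigl(1+C\eta(\kappa,\delta)\bigr).
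\end{align}
The family $\cL^\star$ of Theorem~\ref{thm:curve} attains all these upper bounds.
\end{theorem}

Since $\kappa\le b\log(eb)$, the two sides of \eqref{eq:renyi} differ by at most $\log\log(eb)+C_\alpha$.

For the lower bounds we need likelihood ratios of order $b$, which Lemma~\ref{lem:pack} does not reach. We construct them one letter at a time, using the following result of Cohen, Lee, Musco, Musco, Peng and Sidford \cite[Lemma~1]{Cohen}:

\emph{For every real matrix $A$ with $m$ columns and every $\lambda>0$, there is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $m/\lambda$ of them different from 1, such that the orthogonal projection $\Pi$ onto the column space of $WA$ has all its diagonal entries at most $\lambda$.}

\begin{lemma}\label{lem:tall}
Let $V\subseteq\R^n$ be a subspace of codimension at most $m$, with $b=n/m\ge40$. For every integer $1\le s\le m$, there is $x\in V$ such that $x\ge-1$ entrywise, $\|x\|_1\le\frac b3\sqrt{sm}$, and at least $s$ entries of $x$ are at least $b/40$.
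\end{lemma}

\begin{proof}
For $j=0,\dots,s$, we construct a set $S_j$ of $j$ letters and a vector $v_j$ with
\begin{align}\label{eq:inv}
1_{S_j}-v_j\in V,\qquad\|v_j\|_\infty\le\frac{20}b,\qquad\|v_j\|_2^2\le\frac{25j}b.
\end{align}
Start from $S_0=\emptyset$ and $v_0=0$. Given $j<s$, let
\begin{align}
Y=\{a\notin S_j\colon|v_j(a)|\le10/b\}.
\end{align}
By \eqref{eq:inv}, at most $j+jb/4\le n/2$ letters lie outside $Y$. Write the vectors of $V$ supported on $Y$ as the kernel of $A^{\mathsf T}$, where $A$ is a $|Y|\times m$ matrix. Apply the quoted result with $\lambda=4/b$. Since $m/\lambda=n/4$, the set $X=\{a\in Y\colon W_{aa}=1\}$ has at least $n/4$ letters.

For $a\in X$, let $u_a=W\Pi e_a$, extended by zero outside $Y$. Then
\begin{align}
A^{\mathsf T}u_a=(WA)^{\mathsf T}\Pi e_a=(WA)^{\mathsf T}e_a=A^{\mathsf T}e_a,
\end{align}
so $e_a-u_a\in V$. As $\Pi$ is an orthogonal projection, $|\Pi_{a'a}|\le\sqrt{\Pi_{a'a'}\Pi_{aa}}$ and $\|\Pi e_a\|_2^2=\Pi_{aa}$. Also, $\Pi W$ is a contraction. Hence
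\begin{align}
\|u_a\|_\infty\le\frac4b,\qquad\|u_a\|_2^2\le\frac4b,\qquad\sum_{a\in X}\langle v_j,u_a\rangle^2\le\|v_j\|_2^2\le\frac{25m}b.
\end{align}
By the last inequality, some $a\in X$ satisfies $\langle v_j,u_a\rangle^2\le100m/(bn)=100/b^2$. Put $S_{j+1}=S_j\cup\{a\}$ and $v_{j+1}=v_j+u_a$. The entries outside $Y$ are unchanged, and those in $Y$ have absolute value at most $14/b$. Furthermore,
\begin{align}
\|v_{j+1}\|_2^2\le\frac{25j+20+4}b\le\frac{25(j+1)}b.
\end{align}
This completes the induction.

Let $x=\frac b{20}(1_{S_s}-v_s)$. Then $x\ge-1$, and $x\ge b/20-1\ge b/40$ on $S_s$. Since $\|v_s\|_1\le\sqrt n\,\|v_s\|_2\le5\sqrt{sm}$, we also have $\|x\|_1\le\frac b{20}(s+5\sqrt{sm})\le\frac b3\sqrt{sm}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
Let $\psi(y)=(1+y)^\alpha-1-\alpha y$, which is non-negative for $y\ge-1$. For any $Q$, and $f=P/Q-1$,
\begin{align}\label{eq:psi}
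D_\alpha(P\|Q)=\frac1{\alpha-1}\log\bigl(1+\E_Q[\psi(f)]\bigr).
\end{align}
Taylor's formula reads $\psi(y)=\alpha(\alpha-1)y^2\int_0^1(1-u)(1+uy)^{\alpha-2}\,du$. Since $u(1+y)\le1+uy\le1+y_+$, it gives
\begin{align}\label{eq:psibounds}
y^2(1+y)^{\alpha-2}\le\psi(y)\le\tfrac12\alpha(\alpha-1)\,y^2(1+y_+)^{\alpha-2}.
\end{align}

Let $P\in\cL^\star$ and $|P-U|\le\delta$. By \eqref{eq:star} and $\max f\le\sqrt{n\chi^2(P\|U)}$, we have $\max f\le C\eta(\kappa,\delta)$. This proves the upper bound in \eqref{eq:infty}. Together with \eqref{eq:star}, \eqref{eq:psi} and \eqref{eq:psibounds}, it also proves the upper bound in \eqref{eq:renyi}.

For the lower bounds we may assume $\delta\le1$, because $\eta(b,\delta)=b$ and $\Psi_\alpha(b,\delta)\le4\Psi_\alpha(b,1)$ for $\delta\in[1,2]$. Fix $\cL$, and put
\begin{align}
s=\max\{1,\lfloor\delta^2m\rfloor\},\qquad t=\min\{1,\delta\sqrt m\}.
\end{align}
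Then $\delta^2m/2\le st^2\le\delta^2m$ and $tb=\eta(b,\delta)$. With $x$ from Lemma~\ref{lem:tall}, the distribution $P=(1+tx)/n$ lies in $\cL$, and $|P-U|\le\frac t3\sqrt{s/m}\le\delta$. On at least $s$ letters, $f\ge tb/40$. This gives the lower bound in \eqref{eq:infty}. By \eqref{eq:psibounds}, it also gives
\begin{align}
\E_U[\psi(f)]\ge\frac sn\Bigl(\frac{tb}{40}\Bigr)^2\Bigl(1+\frac{tb}{40}\Bigr)^{\alpha-2}\ge\frac{\Psi_\alpha(b,\delta)}{2\cdot40^\alpha},
\end{align}
and the lower bound in \eqref{eq:renyi} follows from \eqref{eq:psi}.
\end{proof}

\begin{corollary}\label{cor:K}
If $1\le m\le n/40$ and $\alpha\in[2,\infty)$, then
\begin{align}\label{eq:K}
c_\alpha\,b\,\min\{b,n^{1/\alpha}\}^{\alpha-2}\le K_\alpha(U,m)\le C_\alpha\,\kappa\,\min\{b,n^{1/\alpha}\}^{\alpha-2}.
\end{align}
\end{corollary}

\begin{proof}
Let $h=\min\{b,n^{1/\alpha}\}\ge1$ and $\delta=h/\sqrt{nb}\le1$. Then $\Psi_\alpha(b,\delta)=h^2(1+h)^{\alpha-2}/n\le2^{\alpha-2}$. The left side of \eqref{eq:renyi} is therefore at least $c_\alpha\Psi_\alpha(b,\delta)\ge c_\alpha bh^{\alpha-2}\delta^2$, which proves the lower bound.

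For the upper bound, let $P\in\cL^\star$ and $\delta=|P-U|$. Since $\eta\le b$, \eqref{eq:renyi} gives $D_\alpha(P\|U)\le C_\alpha\kappa b^{\alpha-2}\delta^2$. Since $\eta(\kappa,\delta)\le\delta\sqrt{n\kappa}$, we also have $\Psi_\alpha(\kappa,\delta)\le2^{\alpha-2}(z+z^{\alpha/2})$ with $z=n^{1-2/\alpha}\kappa\delta^2$. It remains to note that, for every $M>0$,
\begin{align}\label{eq:z}
\sup_{z>0}\frac{\log\bigl(1+M(z+z^{\alpha/2})\bigr)}z<\infty,
\end{align}
so that $D_\alpha(P\|U)\le C_\alpha z$.
\end{proof}

\begin{remark}
For $m=1$, \eqref{eq:K} shows that $K_\alpha(U,1)$ is of order $n^{2-2/\alpha}$. Thus no inequality $D_\alpha(P\|Q)\le C_\alpha|P-Q|^2/Q_{\min}$ holds for any $\alpha>2$. On the other hand, $m=\lfloor n/40\rfloor$ moments give a reverse Pinsker inequality of every finite order with a constant independent of $n$.
\end{remark}

\begin{remark}
The last fact depends on the non-negativity of $P$, and has no counterpart for norms. By Lemma~\ref{lem:tall} with $s=1$, every subspace of codimension $m\le n/40$ contains a non-zero $x$ with
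\begin{align}
\bigl(\E_U|x|^\alpha\bigr)^{2/\alpha}\ge c\,\frac{n^{2-2/\alpha}}m\,\bigl(\E_U|x|\bigr)^2.
\end{align}
This is a known width bound of Gluskin (see \cite[Section~1.1]{FPRU}). Comparison of norms thus accounts only for the branch $n^{2-2/\alpha}/m$ of \eqref{eq:K}. The smaller value $b^{\alpha-1}$ arises because a letter cannot receive more than the mass of its cell in $\cL^\star$.
\end{remark}

\begin{example}
Let $m=\lfloor n^{3/4}\rfloor$. Theorem~\ref{thm:main} and Corollary~\ref{cor:K} give three regimes:
\begin{align}
\lim_{n\to\infty}\frac{\log K_\alpha(U,m)}{\log n}=
\begin{cases}
1/4,&0<\alpha\le2,\\
(\alpha-1)/4,&2\le\alpha\le4,\\
5/4-2/\alpha,&4\le\alpha<\infty.
\end{cases}
\end{align}
\end{example}

\subsection{Arbitrary Reference}

For a general $Q$ and $\alpha>2$, the role of \eqref{eq:Lambda} is played by
\begin{align}
\Lambda_{m,\alpha}(Q)=\max_{m\le k\le n}\ \frac1{m\,q_k}\min\Bigl\{\frac km,\,q_k^{-1/\alpha}\Bigr\}^{\alpha-2}.
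\end{align}

\begin{theorem}\label{thm:general}
Let $Q$ be strictly positive on $\cA$, and let $\alpha\in(2,\infty)$. Then
\begin{align}
K_\alpha(Q,m)&\ge c_\alpha\,\Lambda_{40m,\alpha}(Q),&&1\le m\le n/40,\label{eq:genlo}\\
K_\alpha(Q,14m)&\le C_\alpha\,\log^{\alpha-1}(en/m)\;\Lambda_{m,\alpha}(Q),&&\log n\le m\le n.\label{eq:genup}
\end{align}
\end{theorem}

\begin{proof}
For $k\ge m$, let $h_k=\min\{k/m,q_k^{-1/\alpha}\}\ge1$ and $T_k=h_k^{\alpha-2}/(mq_k)$. As before, $f=P/Q-1$.

\emph{Lower bound.} Let $k$ maximize $T_k$ over $k\ge40m$, so that $T_k\ge\Lambda_{40m,\alpha}(Q)$. If $k<80m$, then
\begin{align}
T_k\le\frac{80^{\alpha-2}}{mq_{m+1}}\le C_\alpha\Lambda_{m+1}(Q),
\end{align}
and \eqref{eq:converse} applies.

Otherwise, $k'=\lceil k/2\rceil\ge40m$. From $h_{k'}\ge h_k/2$ and $T_{k'}\le T_k$, we obtain $q_{k'}\ge2^{2-\alpha}q_k$. Fix a family with subspace $V$. Consider the $N\ge k/2$ letters $k',\dots,k$, and the vectors $x$ supported on them for which $(q_ax_a)_a\in V$. Apply Lemma~\ref{lem:tall} to this subspace of $\R^N$, with $s=1$. Put $t=mh_k/(2N)\le1$ and $P(a)=q_a(1+tx_a)$.

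Then $P$ belongs to the family, $|P-Q|\le q_kh_k\sqrt m/6$, and $f\ge h_k/80$ at a letter of mass at least $q_{k'}$. By \eqref{eq:psibounds}, $\E_Q[\psi(f)]\ge c_\alpha q_kh_k^\alpha$. Since $q_kh_k^\alpha\le1$, \eqref{eq:psi} gives
\begin{align}
D_\alpha(P\|Q)\ge c_\alpha q_kh_k^\alpha\ge c_\alpha T_k\,|P-Q|^2.
\end{align}

\emph{Upper bound.} Let $L=\log(en/m)$, so that $1\le L\le2m$. Partition $\{m,\dots,n\}$ into intervals with left endpoints $k_1=m$ and $k_{i+1}=k_i+\lceil k_iL/m\rceil$. Since $\log(1+L/m)\ge L/(2m)$, there are at most $2m+1$ intervals. In addition to the total mass, impose the following constraints:
\begin{itemize}
\item $f(k)=0$ for $k<m$;
\item the sum of $f$ over each interval is zero;
\item $G(P-Q)=0$, where $G$ is given by Lemma~\ref{lem:gordon} with $w_k=h_k^{\alpha-2}/q_k$ for $k\ge m$, and $w_k=1$ otherwise.
\end{itemize}
These are at most $14m$ moments. By the second constraint and $f\ge-1$, the value $1+f(k)$ is at most the size of the interval containing $k$, and hence at most $2Lk/m$. By the third,
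\begin{align}
Z=\sum_{k\ge m}q_kh_k^{\alpha-2}f^2(k)\le5L\,\Lambda_{m,\alpha}(Q)\,|P-Q|^2.
\end{align}
By \eqref{eq:psibounds}, the letters with $h_k=k/m$ contribute at most $C_\alpha L^{\alpha-2}Z$ to $\E_Q[\psi(f)]$. For the other letters $k\ge m$, we have $h_k=q_k^{-1/\alpha}$, and so
\begin{align}
q_k|f(k)|^\alpha=\bigl(q_kh_k^{\alpha-2}f^2(k)\bigr)^{\alpha/2}.
\end{align}
Since $\psi(y)\le C_\alpha(y^2+|y|^\alpha)$, these letters contribute at most $C_\alpha(Z+Z^{\alpha/2})$. Now \eqref{eq:psi} and \eqref{eq:z}, with $z=L^{\alpha-2}Z$, give $D_\alpha(P\|Q)\le C_\alpha L^{\alpha-2}Z$. This proves \eqref{eq:genup}.
\end{proof}

\section{Summary}

For R\'enyi orders in $(0,2]$, the best choice of $m$ moments replaces $1/Q_{\min}$ in the reverse Pinsker inequality by $\Lambda_m(Q)$, up to constant factors in the bound and in $m$. For an equiprobable reference and $m\le n/2$, one family is optimal for the relative entropy at all distances, up to absolute constants. For $m\le n/40$, the same family gives the best constant of each finite order above 2 within a factor $C_\alpha\log(en/m)$.

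The converse results hold for every choice of moments. The moments in the direct results are obtained by a random construction and are not explicit. We have not determined the exact logarithmic factors in Theorems~\ref{thm:renyi} and~\ref{thm:general}.

\end{document}
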